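# Percolation of Module Alignment: How Architecture Determines the Cost of Reusing Random Modules

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular multi-task learning solves a new task by placing modules from a shared pool into the task's own architecture. Suppose the pool already contains everything the task needs. Can the right placement be found efficiently? This paper answers the question for every acyclic block architecture of fixed depth, in a teacher model with Gaussian inputs, standardized activations, noisy labels, and a polynomially large pool of wide Gaussian modules with known sign contexts.

The answer is given by a percolation process on the blocks. A parallel local search follows this process. No statistical query algorithm with a comparable query budget can outrun it in any number of rounds, up to a constant factor in precision. For linear networks on Gaussian mixture data, the same process characterizes all polynomial-time learners up to logarithmic factors in sample size, assuming partite hypergraph planted clique is hard.

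For a plain stack of depth $d$ with $L$ blocks, about $L$ examples suffice for exhaustive search, while efficient search in these two senses needs about $L^{d/2}$, one for each path. Shortcut connections remove the gap.

## 1 Introduction

Networks for vision, language, and genomics have different shapes, but all of them can be cut into equally sized blocks of weights. Meyerson and Miikkulainen [1] used this observation to share parameters across such networks. Their method, MUiR, keeps a pool of modules and searches for an *alignment*, which assigns a module to each block. Their longer-term goal is a pool that can be reassembled for new tasks and architectures.

The statistical case for this goal is simple. With $L$ blocks and $K$ modules, an alignment has $L\log_2 K$ bits, however large the blocks are. The computational case is less clear. The analysis in [1] gives $O(\log L)$ generations, but it assumes that each block can be scored separately. In a deep network, a correct module may have no visible effect until other modules are also correct. The experiments in [1] also suggest that architecture matters: the deepest network improved its partners and gained nothing in return.

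This paper determines which architectures can make use of a pool, in a model where the modules are wide and random. A block can be identified when it adds enough signal to the blocks already identified, possibly together with a few guessed ones. Iterating this rule defines a percolation process, which can be computed from the architecture alone. There are three results.

1. For nonlinear networks, the process gives the best error attainable with statistical queries, as a joint function of precision, number of queries, and number of rounds (Theorem 3.3).
2. For linear networks, its final state gives the best error attainable in polynomial time, under a planted clique hypothesis (Theorem 3.4).
3. Architectures with the same number of blocks can behave very differently. A plain stack pays for each of its paths, a stack with shortcuts pays only for its blocks, and some networks of depth three need nearly $L$ rounds (Section 4).

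The lower bounds hold even though the learner knows the modules exactly and the task is built from them.

## 2 Problem Statement and Related Work

The question studied here is: *Given a pool of modules, an architecture, and a task that some alignment solves, how much data and search are needed to solve it?* A full answer requires (1) an algorithm for every architecture and (2) a matching lower bound for every architecture.

Classical multi-task theory fixes in advance which parameters are shared. It gives sample savings [2] and, for shared linear representations, efficient algorithms [3, 4]. Work on compositional generalization asks when modules can be identified and recombined [5, 6]. Hanneke and Xu [7] give statistical limits on adaptation across tasks. These results do not describe how the cost of finding an alignment depends on the receiving architecture. Cryptographic lower bounds [8] use specially constructed functions, whereas the modules here are random.

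The closest results concern other learning problems. *Leap complexity* [9, 10] describes how the relevant coordinates of a fixed sparse function are discovered a few at a time. The process below is a weighted analog, in which the number of unknown positions grows and many weak signals can add up to a detectable one. Guessing a few coordinates to amplify a signal is used in sparse tensor PCA [11], and overlaps between hypotheses are used to predict hardness in [12].

The proofs also draw on compositional kernels [13], Gaussian conditioning [14, 15], statistical query lower bounds [16, 17], restriction to dense subsets [18], and Gaussian reductions from planted clique [19, 20]. What is new is the characterization for each architecture, with matching bounds on precision and rounds.

## 3 Percolation of Module Alignment

This section defines the model, reduces it to a function on sets of blocks, and states the main theorems. Constants $c,C>0$ depend only on the activation and the depth, and may change from line to line.

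### 3.1 Decomposition into locations

An *architecture* is a directed acyclic graph with one output node $o$. Parallel edges are allowed, and nodes without incoming edges are inputs. The edges, indexed by $[L]$, are the *locations*. A *path* runs from an input to $o$. Every location lies on a path, and every path has at most $d$ edges. Each location has a weight $w_e>0$, and the weights entering each non-input node sum to one.

The *pool* consists of $K\ge2$ modules $(H_k,b_k)\in\mathbb R^{m\times m}\times\mathbb R^m$ with independent $\mathcal N(0,1/m)$ entries. Any module may be used at any number of locations. As in [1], each location modulates its module by a *context*. Here the contexts are independent uniform sign vectors $z_e\in\{\pm1\}^m$, as in [21].

Each input node carries an independent $\mathcal N(0,I_m)$ vector, and $x$ denotes all these vectors together. An alignment $\psi:[L]\to[K]$ defines the network

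$$
h_v=\sigma\Big(\sum_{e=(u,v)}\sqrt{w_e}\,H_{\psi(e)}(z_e\odot h_u)\Big),\qquad
f_\psi(x)=\sum_{e=(u,o)}\sqrt{w_e}\,\langle b_{\psi(e)},z_e\odot h_u\rangle. \tag{1}
$$

The activation is Lipschitz and standardized: for $Z\sim\mathcal N(0,1)$,

$$
\mathbb E\sigma(Z)=0,\qquad \mathbb E\sigma(Z)^2=1,\qquad \mu:=\mathbb E[Z\sigma(Z)]\ne0.
$$

Standardized ReLU and tanh qualify, as does the identity. Labels $y\in\{\pm1\}$ satisfy

$$
\mathbb E[y\mid x]=g_\psi(x):=\chi(f_\psi(x)),\qquad \chi=\tfrac12\tanh.
$$

The learner knows everything except $\psi$. It may also be told $\psi$ on a set $A_0$, which is empty unless stated otherwise. The *error* of a predictor $\hat g$ is $\|\hat g-g_\psi\|^2$, in $L^2$ of the input distribution. Least squares over all $K^L$ alignments has expected error $O(L\log K/n)$ from $n$ examples, by the standard bound for finite classes.

A *statistical query* is a square-integrable function $\phi(x,y)$. An oracle of *precision* $n$ returns any number within $\sqrt{\operatorname{Var}\phi/n}$ of $\mathbb E\phi$. Precision thus plays the role of sample size, as for the VSTAT oracle [17]. A *round* is a batch of queries chosen together, and computation between rounds is unlimited. For example, a step with inexact gradients, on weights or on the softmax scores of [1], is a round with one query per parameter.

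### 3.2 Reduction to an agreement kernel

For a function $s$, let $\hat s(\rho)=\mathbb E[s(Z)s(Z')]$, where $Z,Z'$ are standard normal with correlation $\rho$. For $A\subseteq[L]$, set $k_A(u)=1$ at the inputs, and define

$$
k_A(v)=\hat\sigma\Big(\sum_{e=(u,v)\in A}w_ek_A(u)\Big),\qquad
\kappa(A)=\hat\chi\Big(\sum_{e=(u,o)\in A}w_ek_A(u)\Big). \tag{2}
$$

Then $0\le\kappa\le1/4$. Write $\psi\wedge\psi'$ for the set of locations where two alignments agree. For wide modules, this set determines how similar the two networks are (proof in S.1).

**Lemma 3.1.** *Let $0<\eta<1/2$ and $m\ge(L\log(2K)/\eta)^C$. With probability at least $1-\eta$ over the pool and contexts,*

$$
\big|\langle g_\psi,g_{\psi'}\rangle-\kappa(\psi\wedge\psi')\big|\le\eta
\qquad\text{for all }\psi,\psi'. \tag{3}
$$

The kernel can be estimated by counting paths. The weight of a path is the product of its edge weights. Let $\pi(A)$ be the total weight of the paths contained in $A$, so that $\pi([L])=1$. Then the following holds (proof in S.2).

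**Lemma 3.2.** *For all $A\subseteq B\subseteq[L]$,*

$$
c\,(\pi(B)-\pi(A))\le\kappa(B)-\kappa(A)\le C\,(\pi(B)-\pi(A)).
$$

### 3.3 Optimal search for the alignment

Fix a signal level $\lambda>0$ and an integer $a\ge1$, the number of locations that may be tried together. Starting from $A_0$, define

$$
A_{r+1}=A_r\cup\Big\{e:\ \kappa(A_r\cup S\cup\{e\})-\kappa(A_r\cup S)\ge\lambda
\text{ for some }S\text{ with }|S|<a\Big\}. \tag{4}
$$

Such an $S$ is a *witness* for $e$, and can be taken disjoint from $A_r\cup\{e\}$. Let

$$
\mathcal E_R=\kappa([L])-\kappa(A_R).
$$

For a partial alignment $\gamma$, let $\gamma^k$ fill every undecided location with module $k$, and put $g_\gamma=K^{-1}\sum_k g_{\gamma^k}$. Algorithm 1 uses these averages to score modules.

> **Algorithm 1: Percolation search**
>
> 1. Let $\alpha$ be the given alignment on $A_0$.
> 2. For $r=0,\dots,R-1$:
>    - For each $e\in A_{r+1}\setminus A_r$ in parallel, choose a witness $S$.
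>    - Score each $\beta:S\cup\{e\}\to[K]$ by estimating $\mathbb E\big[y\,(g_{\alpha\cup\beta}(x)-g_{\alpha\cup\beta|_S}(x))\big]$.
>    - Extend $\alpha$ at each such $e$ by the value $\beta(e)$ of its best-scoring $\beta$.
> 3. Return $g_\alpha$.

The main result is that this search is optimal (proof in S.3).

**Theorem 3.3.** *Take any architecture. Let $\eta\le\lambda/32$ and $K\ge L/\eta$, and suppose that (3) holds. For every $R\ge0$:*

**(i)** *With precision $n\ge32/\lambda$, Algorithm 1 uses $R$ rounds and at most $LK^a$ queries. For every $\psi$, it recovers $\psi$ on $A_R$ and has error at most $\mathcal E_R+8\eta$. The same holds with probability $1-\eta$ if its queries are averaged over $n\ge70\lambda^{-1}\log(2LK^a/\eta)$ independent examples.*

**(ii)** *Take any randomized statistical query learner with $R$ rounds, precision $n\le1/(3a\lambda)$, and at most $\eta(\eta K/L)^{a+1}$ queries. For some $\psi$ and some valid oracle, its expected error is at least $\mathcal E_R-5\eta$.*

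Both parts have the same number of rounds and, up to $O(\eta)$, the same error. Their precisions differ by the factor $96a$. The exponent of $K$ is also sharp: up to factors polynomial in $L/\eta$, following the process takes $K^a$ queries, and beating it at the lower precision takes $K^{a+1}$. For fixed $a$, the algorithm runs in polynomial time. Its sample size does not depend on the block size $m$.

The separate scores assumed in [1] correspond to an additive $\kappa$. In that case $a=1$ suffices, and the process stops after one round.

### 3.4 Extension to all polynomial-time learners

For linear networks, the restriction to statistical queries can be removed. Let $\sigma$ be the identity, so that $f_\psi(x)=\langle\theta_\psi,x\rangle$. In this subsection the data form a Gaussian mixture: $y$ is a uniform sign and $x\sim\mathcal N(y\theta_\psi,I)$. Thus $\mathbb E[y\mid x]=\tanh f_\psi(x)$. The error is $|\hat\theta-\theta_\psi|^2$.

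Let $A_\infty$ be the final set of (4), run with $\pi$ in place of $\kappa$, with $a=d$ and $A_0=\emptyset$. As is customary for Gaussian reductions, time is counted in real arithmetic with exact sampling. The hardness assumption is the partite planted clique conjecture of Brennan and Bresler [20], in the following form.

**Hypothesis $\mathrm{PC}_s$.** *Take $k$ groups of $K$ vertices, with $k=o(K)$. Under the null, each $s$-set of vertices is a hyperedge independently with probability $1/2$. Under the alternative, one uniform vertex is chosen from each group, and all $s$-sets of chosen vertices are added. No randomized test running in time polynomial in $K$ has advantage bounded away from zero.*

The case $s=2$ concerns ordinary graphs. The hypothesis gives the following result (proof in S.4).

**Theorem 3.4.** *Fix $d\ge2$. Take a polynomial-time computable sequence of linear architectures and parameters, indexed by $K\to\infty$, with*

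$$
L=o(K),\qquad \lambda=o(1/\log^2K),\qquad K^{4d+3}/\lambda^2\le m\le K^{O(1)}.
$$

**(i)** *For every $\psi$, a polynomial-time learner attains error $1-\pi(A_\infty)+o(1)$ from $O(\lambda^{-1}\log K)$ examples, with probability $1-o(1)$.*

**(ii)** *Assume $\mathrm{PC}_d$, fix $\varepsilon>0$, and let $\psi$ be uniform. No polynomial-time learner using at most $c/(\lambda\log K)$ examples attains error at most $1-\pi(A_\infty)-\varepsilon$ with probability at least $\varepsilon$ for all large $K$.*

*The probabilities include the draw of the pool and contexts.*

## 4 Consequences for Specific Architectures

This section evaluates the process on three families (proofs in S.5). Throughout, $d\ge2$ is fixed and $L$ is large. For the nonlinear statements, take $\eta=L^{-d}$, $K\ge L^{2d+2}$, and $m$ as in Lemma 3.1, and assume (3). The query budget in Theorem 3.3(ii) is then at least $K^{a/2}$.

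### 4.1 Plain stacks

The *plain stack* has $p$ inputs and $d-1$ hidden layers of $p$ nodes. Consecutive layers are completely connected, the last layer feeds the output, and all weights are $1/p$. This is a multilayer perceptron of width $pm$. It has $L=(d-1)p^2+p$ locations and $p^d\asymp L^{d/2}$ paths.

**Corollary 4.1.** *Every alignment of the plain stack can be recovered in polynomial time from $O(p^d\log K)$ examples, with probability $1-\eta$. Conversely, for every $a\ge1$, a learner with at most $K^{a/2}$ statistical queries of precision at most $cp^d/a^{d+1}$ has worst-case expected error no smaller than that of the zero predictor, up to $6\eta$.*

With one hidden layer, this cost matches the bound for exhaustive search. Each further layer multiplies it by about $\sqrt L$. Saving a factor $p^\gamma$ in precision requires $\exp(p^{\Omega(\gamma)})$ queries.

A quadratic gap already follows from planted clique in graphs.

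**Corollary 4.2.** *Assume $\mathrm{PC}_2$. Take the linear plain stack of depth four, under the conditions of Theorem 3.4 with $\lambda=2p^{-4}$. For fixed $\varepsilon>0$, no polynomial-time learner attains error at most $1-\varepsilon$ with probability at least $\varepsilon$ from $cL^2/\log K$ examples.*

### 4.2 Stacks with shortcuts

Give every hidden node of the stack one more edge from an input, of weight $1/2$, and halve its other incoming weights. Replace the output edges by one edge from every hidden node, with equal weights.

**Corollary 4.3.** *Every alignment of the stack with shortcuts can be recovered in polynomial time and one round from $O(L\log K)$ examples, with probability $1-\eta$.*

All the long paths are still present. Their modules can now be identified through the short ones.

### 4.3 Architectures that force sequential search

The *zigzag* has hidden nodes $v_1,\dots,v_T$, with $T\ge4$ even. Each odd node has a *bundle* of $B$ edges from inputs. Each even node has a bundle of $B$ parallel edges to the output. Link $t$ joins $v_t$ and $v_{t+1}$, directed from the odd node to the even one. The weights entering each node are equal. The depth is three and $L\asymp TB$. Let $A_0$ be the first bundle.

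**Corollary 4.4.** *Fix $a\ge2$, let $B$ be large enough, and let the precision satisfy $CL\le n\le cLB/a^3$. Then $T-1$ rounds and $LK^2$ queries recover the alignment. Every learner with at most $T/2$ rounds and $K^{a/2}$ queries has worst-case expected error at least $c$.*

Taking $B\asymp L^\gamma$ with $0<\gamma<1$ forces $\Omega(L^{1-\gamma})$ rounds. Logarithmic convergence therefore does not extend from separate scores to general architectures, even at depth three.

## 5 Discussion and Future Work

In this model, the use that an efficient learner can make of a pool depends on the architecture receiving it. This is one possible mechanism for the one-way transfer reported in [1]. The theorems do not establish that it caused that observation, since those experiments used small trained modules and a network with identity connections.

Three restrictions remain. First, the modules are random and wide, and the pool is large. With small pools, spectral methods may outperform percolation. Second, the algorithm is given the modules and contexts. The lower bounds persist if these must be learned, but the upper bounds need not. Third, for nonlinear networks, optimality is proved only among statistical query algorithms.

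The proof of Theorem 3.3 uses only (3) and the bounds $|g_\psi|\le1/2$ and $0\le\kappa\le1/4$. Establishing (3) for attention layers or trained pools would therefore extend the theorem to them.

## 6 Conclusion

For wide random modules, the cost of finding an alignment is governed by a percolation process on the architecture. The process determines which locations can be identified, in how many rounds, and from how much data. A pool can contain an exact solution that efficient search cannot reach at the statistical sample size, and suitable short paths remove this obstacle.

## S Supplemental Material

Two facts about Gaussian expectations are used below. Let $s$ be Lipschitz, with normalized Hermite coefficients $s_j$. Then $\hat s(\rho)=\sum_js_j^2\rho^j$ and $\sum_jjs_j^2=\mathbb E s'(Z)^2$. Hence

$$
|\hat s'|\le\operatorname{Lip}(s)^2\ \text{ on }[-1,1],\qquad \hat s'\ge s_1^2\ \text{ on }[0,1]. \tag{5}
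$$

Next, put $\Sigma(\rho)=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}$. Suppose a centered Gaussian pair $(U,U')$ has covariance entrywise within $\epsilon\le1/2$ of $\Sigma(\rho)$. Rescaling to unit variances and applying (5) gives

$$
|\mathbb E[s(U)s(U')]-\hat s(\rho)|\le C\epsilon\qquad\text{for }s\in\{\sigma,\chi\}. \tag{6}
$$

The *level* of a node is the largest number of edges leading to it from an input.

### S.1 Proof of Lemma 3.1

Let $b=\sqrt m\,(b_1,\dots,b_K)$, a standard Gaussian vector. Write $f_\psi(x)=\langle b,\Phi_\psi(x)\rangle$, where the $k$th block of $\Phi_\psi(x)$ is

$$
m^{-1/2}\sum_{e=(u,o):\,\psi(e)=k}\sqrt{w_e}\,z_e\odot h_u.
$$

The map $\Phi_\psi$ does not depend on $b$. For a large constant $C_1$, put

$$
t=m^{1/(8d+8)},\qquad \epsilon=m^{-1/4},\qquad M_j=(C_1L^2t)^{j+1}.
$$

The assumption on $m$ ensures that $M_d/\sqrt m\le\epsilon\le1/2$.

**Step 1: One pair of inputs.** Fix $\psi,\psi'$ and let $A=\psi\wedge\psi'$. Let $x'$ be either $x$ (the case $\iota=1$) or an independent copy (the case $\iota=0$). Put

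$$
\rho=\iota\sum_{e=(u,o)\in A}w_ek_A(u).
$$

The claim is that, except with probability $e^{-t/2}$, the Gram matrix of $\Phi_\psi(x)$ and $\Phi_{\psi'}(x')$ is entrywise within $\epsilon$ of $\Sigma(\rho)$.

Let $h_v,h'_v$ be the activations in the two computations. The following are proved by induction for input and hidden nodes of level $j$:

- $\|h_v\|_\infty,\|h'_v\|_\infty\le M_j$.
- The Gram matrix of $h_v/\sqrt m$ and $h'_v/\sqrt m$ is within $M_j/\sqrt m$ of $\Sigma(\iota k_A(v))$.

At an input, these follow from Gaussian tail bounds and Bernstein's inequality, except with probability $Cme^{-t}$.

Process the other nodes in topological order, and the edges entering each node one at a time. At $e=(u,v)$, the vectors fed to modules are $\xi=z_e\odot h_u$ and $\xi'=z_e\odot h'_u$. Let $\Pi$ project onto the span of the at most $2L$ vectors fed earlier. The context $z_e$ is independent of the past. Hoeffding's inequality, applied to an orthonormal basis of this span, gives

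$$
|\Pi\xi|\le2\sqrt{Lt}\,\|h_u\|_\infty \tag{7}
$$

except with probability $4Le^{-t}$. The same holds for $\xi'$.

After each edge, reveal the action of every $H_k$ on all vectors fed so far. Given the past, the restrictions of the $H_k$ to the orthogonal complement remain independent Gaussian matrices. At the current edge, take fresh independent copies $\tilde H_k$ and set

$$
G_k=H_k(I-\Pi)+\tilde H_k\Pi.
$$

Given the past and $z_e$, the $G_k$ have independent $\mathcal N(0,1/m)$ entries. Reveal the $\tilde H_k$ after this edge too, so that $G_k\xi$ and $G_k\xi'$ become part of the past. Each matrix used has operator norm at most $3$, except with probability $e^{-m/2}$. On that event,

$$
|H_k\xi-G_k\xi|=|(H_k-\tilde H_k)\Pi\xi|\le6|\Pi\xi|.
$$

Conditionally, the coordinates of $(G_{\psi(e)}\xi,G_{\psi'(e)}\xi')$ are independent centered Gaussian pairs. Their variances are $|h_u|^2/m$ and $|h'_u|^2/m$, and their covariance is $1_A(e)\langle h_u,h'_u\rangle/m$. This law is determined before node $v$ is processed. The contributions of different edges entering $v$ are therefore conditionally independent.

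Consequently, the pre-activations at a hidden node of level $j$ differ from vectors $\Gamma,\Gamma'$ by at most $12L\sqrt t\,M_{j-1}$ in Euclidean norm. The coordinates of $(\Gamma,\Gamma')$ are conditionally independent Gaussian pairs, with covariance within $M_{j-1}/\sqrt m$ of

$$
\Sigma\Big(\iota\sum_{e=(u,v)\in A}w_ek_A(u)\Big).
$$

Except with probability $Cme^{-t}$, all these coordinates are at most $C\sqrt t$ in size, and the normalized Gram matrix of $\sigma(\Gamma),\sigma(\Gamma')$ is within $C\sqrt{t/m}$ of its conditional mean. The first inductive bound follows because $\sigma$ is Lipschitz. For the second, use (6) with $\hat\sigma(0)=0$ and $\hat\sigma(1)=1$. The total error is at most

$$
C\big(M_{j-1}+\sqrt t+L\sqrt t\,M_{j-1}\big)/\sqrt m\le M_j/\sqrt m.
$$

At the output, expand the Gram matrix as a sum over pairs of edges. Equal edges contribute $\Sigma(\rho)$, up to $M_{d-1}/\sqrt m$. By (7) and $(\sum_e\sqrt{w_e})^2\le L$, unequal edges contribute at most $CL^{3/2}\sqrt t\,M_{d-1}/\sqrt m$. The combined error is at most $\epsilon$. The failure probabilities sum to at most $CL^2me^{-t}\le e^{-t/2}$, proving the claim.

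**Step 2: Averaging over inputs.** By Markov's inequality and a union bound, the following holds for $(H,z)$ except with probability $2K^{2L}e^{-t/2}/\epsilon^2\le\eta/2$. For all $\psi,\psi'$ and both values of $\iota$, the inputs violating the claim have measure at most $\epsilon^2$. Fix such $(H,z)$.

Given $\psi,\psi'$, let $X$ be the set of inputs satisfying the claim for $\iota=1$, and define

$$
Q(b)=\mathbb E_x\big[1_X(x)\,\chi(\langle b,\Phi_\psi(x)\rangle)\,\chi(\langle b,\Phi_{\psi'}(x)\rangle)\big].
$$

Then $|Q-\langle g_\psi,g_{\psi'}\rangle|\le\epsilon^2$, and (6) gives $|\mathbb E_bQ-\kappa(A)|\le C\epsilon$.

The gradient of $Q$ is the sum of a vector $\mathbb E_x[\omega(x)\Phi_\psi(x)]$, with $|\omega|\le1_X$, and a similar vector for $\psi'$. The squared norm of the first is at most

$$
\mathbb E_{x,x'}\big[1_X(x)1_X(x')\,|\langle\Phi_\psi(x),\Phi_\psi(x')\rangle|\big]\le\epsilon+2\epsilon^2,
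$$

by the claim for $(\psi,\psi)$ with $\iota=0$. The second is bounded in the same way. Thus $Q$ is $C\sqrt\epsilon$-Lipschitz, and Gaussian concentration gives

$$
\mathbb P_b\big(|Q-\mathbb E_bQ|>\eta/2\big)\le2e^{-c\eta^2/\epsilon}.
$$

For the stated $m$, the sum over all $K^{2L}$ pairs is at most $\eta/2$, and $C\epsilon+\epsilon^2\le\eta/2$. This proves (3). ∎

### S.2 Proof of Lemma 3.2

Define $\pi_A(v)$ by recursion (2), with the identity in place of $\hat\sigma$ and $\hat\chi$. Then $\pi_A(o)=\pi(A)$. Put $\ell=\operatorname{Lip}(\sigma)$, and note that $\mu^2\le1\le\ell^2$. At every input or hidden node of level $j$,

$$
\mu^{2j}(\pi_B(v)-\pi_A(v))\le k_B(v)-k_A(v)\le\ell^{2j}(\pi_B(v)-\pi_A(v)),
$$

$$
\mu^{2j}\pi_B(v)\le k_B(v)\le\ell^{2j}\pi_B(v).
$$

Both statements are immediate at inputs. At a hidden node, the two arguments of $\hat\sigma$ differ by

$$
\sum_{e=(u,v)\in A}w_e(k_B(u)-k_A(u))+\sum_{e=(u,v)\in B\setminus A}w_ek_B(u).
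$$

The same expression with $\pi$ in place of $k$ equals $\pi_B(v)-\pi_A(v)$. Induction and (5) give the first statement, and $A=\emptyset$ gives the second. At the output, apply the same step to $\hat\chi$, whose first coefficient is positive. ∎

### S.3 Proof of Theorem 3.3

For partial alignments, let $\gamma\wedge\gamma'$ be the set where both are defined and agree. Complete them with independent uniform $k,k'$. A location where either was undefined becomes an agreement with probability $1/K$. Since $L/K\le\eta$, (3) implies

$$
|\langle g_\gamma,g_{\gamma'}\rangle-\kappa(\gamma\wedge\gamma')|\le2\eta. \tag{8}
$$

**Part (i).** Suppose $\alpha=\psi|_{A_r}$. Consider a location $e$ with witness $S$, and let $\Delta\ge\lambda$ be its gain in (4). Put $u_\beta=g_{\alpha\cup\beta}-g_{\alpha\cup\beta|_S}$. By (8),

$$
\|u_\beta\|^2\le\Delta+8\eta\le2\Delta.
$$

The exact score of $\beta$ is $\langle u_\beta,g_\psi\rangle$. If $\beta(e)\ne\psi(e)$, the two partial alignments have the same agreement set with $\psi$, so the score is at most $4\eta\le\Delta/8$. If $\beta$ agrees with $\psi$ throughout its domain, the score is at least $7\Delta/8$. Estimates accurate to $\Delta/4$ therefore select the correct module at $e$.

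An oracle of precision $n\ge32/\lambda$ errs by at most $\sqrt{2\Delta/n}\le\Delta/4$. By induction, the algorithm recovers $\psi|_{A_R}$. Each location is treated once, using at most $K^a$ queries. By (8), the final error is at most $\mathcal E_R+8\eta$.

For sample averages, $|yu_\beta|\le1$, and Bernstein's inequality bounds the probability of an error above $\Delta/4$ by $2e^{-n\lambda/70}$. The queries on the correct trajectory are fixed once $\psi$ is fixed. A union bound over them proves the sample statement.

**Part (ii).** The key fact is that a fixed query rarely detects anything beyond the next set of the process.

**Claim.** *Fix $r$, an alignment $\alpha$ on $A_r$, and a unit vector $\phi\in L^2$. Let $\psi$ be a uniform extension of $\alpha$, and put $\tilde g_\psi=g_\psi-g_{\psi|_{A_{r+1}}}$. Then*

$$
\mathbb P\big(|\langle\phi,\tilde g_\psi\rangle|>\sqrt{2a\lambda}\big)\le2(\eta K/L)^{-(a+1)}.
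$$

*Proof.* For two extensions with agreement set $J$, (8) gives

$$
\langle\tilde g_\psi,\tilde g_{\psi'}\rangle\le\kappa(J)-\kappa(J\cap A_{r+1})+8\eta.
$$

Suppose $|J\setminus A_r|\le a$. Add the elements of $J\setminus A_{r+1}$ to $J\cap A_{r+1}$ one at a time. Each step adds some $e\notin A_{r+1}$ to a set $A_r\cup S$ with $|S|<a$, so it gains less than $\lambda$. Hence

$$
\langle\tilde g_\psi,\tilde g_{\psi'}\rangle\le a\lambda+8\eta. \tag{9}
$$

In all cases the inner product is at most one.

Let $\Omega$ be the event $\langle\phi,\tilde g_\psi\rangle>\sqrt{2a\lambda}$, and put $\vartheta=\eta/L$. Suppose that $\mathbb P(\Omega)>(\vartheta K)^{-(a+1)}$. Choose a largest $T\subseteq[L]\setminus A_r$ for which some $\beta$ satisfies

$$
\mathbb P(\psi|_T=\beta\mid\Omega)\ge\vartheta^{|T|}.
$$

The empty set qualifies, so $T$ exists. Since $\mathbb P(\Omega)\vartheta^{|T|}\le K^{-|T|}$ and $\vartheta K\ge1$, it follows that $|T|\le a$.

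Let $\Omega'=\Omega\cap\{\psi|_T=\beta\}$. By maximality, at each location outside $A_r\cup T$, every module has probability less than $\vartheta$ given $\Omega'$. Two independent uniform elements of $\Omega'$ therefore agree outside $A_r\cup T$ with probability at most $L\vartheta=\eta$. By (9),

$$
2a\lambda<\big\|\mathbb E[\tilde g_\psi\mid\Omega']\big\|^2\le a\lambda+9\eta<2a\lambda,
$$

a contradiction. Applying the same argument to $-\phi$ proves the claim. □

Now draw $\psi$ uniformly. Every query can be written as $\phi_0(x)+y\phi_1(x)$. Its mean is $\mathbb E\phi_0+\langle\phi_1,g_\psi\rangle$. Its variance is at least $\frac34\|\phi_1\|^2$, because $|g_\psi|\le1/2$.

Consider an ideal run in which each query of round $r+1$ receives the answer

$$
\mathbb E\phi_0+\langle\phi_1,g_{\psi|_{A_{r+1}}}\rangle.
$$

By induction, the queries of that round depend only on $\psi|_{A_r}$ and the learner's random choices. Since $3/(4n)\ge2a\lambda$, the claim bounds the probability that any given ideal answer is invalid. By the query budget, all ideal answers are valid except with probability $2\eta$. Let the actual oracle give the ideal answer when it is valid, and the exact mean otherwise. The two runs then coincide except with probability $2\eta$.

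The ideal output depends on $\psi$ only through $\psi|_{A_R}$. Let $\psi'$ be an independent uniform extension of this restriction. The ideal expected error is at least the expected conditional variance, which by (3) satisfies

$$
\tfrac12\mathbb E\|g_\psi-g_{\psi'}\|^2\ge\kappa([L])-\mathbb E\kappa(\psi\wedge\psi')-2\eta\ge\mathcal E_R-3\eta.
$$

Outputs may be clipped to $[-1/2,1/2]$, so errors may be assumed at most one. The actual expected error is thus at least $\mathcal E_R-5\eta$ on average over $\psi$, and hence for some $\psi$. ∎

### S.4 Proof of Theorem 3.4

**Step 1: Labeled paths are nearly orthonormal.** A *labeled path* is a path $e_1,\dots,e_\ell$ together with modules $k_1,\dots,k_\ell$. It defines a vector $v$, supported on its input node, with coordinates

$$
v(i_1)=\sum_{i_2,\dots,i_\ell}\ \prod_{j\le\ell}z_{e_j}(i_j)\ \prod_{j<\ell}H_{k_j}(i_{j+1},i_j)\ b_{k_\ell}(i_\ell).
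$$

Vectors from different input nodes are orthogonal. For two labeled paths from the same input, with lengths $\ell,\ell'$, expand $\mathbb E\langle v,v'\rangle^2$. Each term has four index strings. The first two begin with the same index, as do the last two. The expectation of each term is $O(m^{-\ell-\ell'})$.

Averaging over contexts removes a term unless each index value occurs an even number of times at each edge. A surviving term thus has at most $\ell+\ell'$ distinct values. Terms with fewer values contribute $O(1/m)$ in total.

In every remaining term, each value occurs exactly twice, at a single edge. The first two strings therefore begin at the same edge. Their first Gaussian entries are the only entries with that column index, so the expectation vanishes unless these entries coincide. This forces the modules to agree. Unless both paths end there, it also forces the next indices to agree. Continuing in this way shows that the labeled paths and the two strings are identical. The same holds for the last two strings.

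For identical labeled paths, these terms sum to $1+O(1/m)$. The same count with two strings gives $\mathbb E|v|^2=1+O(1/m)$. Let $V$ have all labeled-path vectors as its columns. There are at most $K^{2d}$ of them for large $K$, so

$$
\mathbb E\|V^\top V-I\|_F^2\le CK^{4d}/m.
$$

By Markov's inequality, with probability $1-o(1)$,

$$
\|V^\top V-I\|\le\eta:=\lambda/K. \tag{10}
$$

**Step 2: The upper bound.** For a partial alignment $\gamma$, let $\theta_\gamma$ be the network with its undecided blocks set to zero. Then $\theta_\gamma=Vc_\gamma$. The vector $c_\gamma$ holds the square root of the weight of each path labeled by $\gamma$, and is zero elsewhere. Since $\langle c_\gamma,c_{\gamma'}\rangle=\pi(\gamma\wedge\gamma')$, (10) gives (8) with $\theta,\pi$ in place of $g,\kappa$.

Run Algorithm 1 for $L$ rounds, scoring a difference vector $u$ by the sample mean of $\langle u,yx\rangle$. This mean has law $\mathcal N(\langle u,\theta_\psi\rangle,|u|^2/n)$. The proof of Theorem 3.3(i), with Gaussian tails, gives part (i).

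**Step 3: Embedding a clique instance.** Call a set $A$ *$s$-blocking* if both of the following hold:

- Every path has at most $s$ edges outside $A$.
- For each nonempty $S$, the paths $P$ with $P\setminus A=S$ have total weight less than $\lambda$.

The set $A_\infty$ is $d$-blocking. Otherwise some $S$ would violate the second condition, and $S\setminus\{e\}$ would be a witness for any $e\in S$. Part (ii) is now proved for any efficiently computable $s$-blocking set $A$ in place of $A_\infty$, assuming $\mathrm{PC}_s$ with $2\le s\le d$.

Draw the pool, the contexts, and a uniform alignment $\alpha$ on $A$. Reject if (10) fails. For each nonempty set $S$ of the form $P\setminus A$ and each $\beta:S\to[K]$, let $c_{S,\beta}$ be the part of $c_{\alpha\cup\beta}$ on paths with $P\setminus A=S$. These vectors have disjoint supports and squared norms below $\lambda$. The matrix $U$ with columns $Vc_{S,\beta}$ therefore satisfies $UU^\top\preceq2\lambda I$. For every extension $\psi$ of $\alpha$,

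$$
\theta_\psi=\theta_\alpha+U1_\psi,
$$

where $1_\psi$ indicates the pairs $(S,\psi|_S)$.

Take a clique instance with one group for each location and $s-1$ extra groups. Under the alternative, the planted vertices define a uniform extension $\psi$. Try all $K^{s-1}$ guesses for the planted vertices in the extra groups. For each guess, associate $(S,\beta)$ with the $s$-set consisting of the vertices named by $\beta$ and the first $s-|S|$ guessed vertices. Distinct pairs give distinct $s$-sets.

Under the null, the corresponding hyperedge indicators are independent fair bits. Under the alternative with the correct guess, they equal one on the support of $1_\psi$ and are independent fair bits elsewhere.

**Step 4: Producing examples.** Let $\varphi_\nu$ be the $\mathcal N(\nu,1)$ density, with $\nu=c/\sqrt{\log K}$. Replace a one by a draw from $\varphi_\nu$. Replace a zero by a draw from the normalized positive part of $2\varphi_0-\varphi_\nu$, using rejection sampling.

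The negative part is supported above $(\log2)/\nu$, so its mass is at most $K^{-10d}$ when $c$ is small. A fair bit is therefore mapped to $\mathcal N(0,1)$, up to total variation $O(K^{-10d})$. Up to total variation $o(K^{-s})$, the resulting vector $Z$ has law $\mathcal N(0,I)$ under the null and $\mathcal N(\nu1_\psi,I)$ under the correct alternative.

Put $n=\lfloor\nu^2/(4\lambda)\rfloor$. The vector $\theta_\alpha+UZ/\nu$ has covariance at most $I/(2n)$. Add independent Gaussian noise to make the covariance exactly $I/(2n)$. The result is distributed as the mean of $2n$ independent $\mathcal N(\theta,I)$ vectors, where $\theta=\theta_\alpha$ under the null and $\theta=\theta_\psi$ under the correct alternative.

The law of such vectors given their mean does not depend on $\theta$, so they can be sampled. Multiplying them by independent uniform labels gives $2n$ examples.

**Step 5: Testing.** Give the learner up to $n$ examples, and let $u$ be the unit vector along $\hat\theta-\theta_\alpha$, chosen arbitrarily if this difference is zero. Accept the guess if the mean of $\langle u,yx-\theta_\alpha\rangle$ over the other $n$ examples exceeds $\sqrt\varepsilon/4$. Accept the instance if any guess is accepted.

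Since $n/\log K\to\infty$, the acceptance probability under the null is at most

$$
K^{s-1}\big(e^{-n\varepsilon/32}+o(K^{-s})\big)=o(1).
$$

Under the alternative, (10) gives $|\theta_\psi-\theta_\alpha|^2\ge1-\pi(A)-\eta$. Suppose the learner's error is at most $1-\pi(A)-\varepsilon$, and put $\tau=|\hat\theta-\theta_\alpha|$. Expanding the error gives

$$
2\tau\langle u,\theta_\psi-\theta_\alpha\rangle-\tau^2\ge\varepsilon-\eta.
$$

Hence $\langle u,\theta_\psi-\theta_\alpha\rangle\ge\sqrt{\varepsilon-\eta}$, and the guess is accepted with probability $1-o(1)$. A learner that succeeds with probability $\varepsilon$ thus gives a polynomial-time test with advantage $\varepsilon-o(1)$, contradicting $\mathrm{PC}_s$. ∎

### S.5 Proofs of the corollaries

**Corollary 4.1.** Every path has weight $p^{-d}$. By Lemma 3.2, for $a=d$ and $\lambda=cp^{-d}$, the other edges of any path through $e$ form a witness for $e$. Thus $A_1=[L]$, and Theorem 3.3(i) applies.

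For the converse, any $a$ locations contain at most $a^d$ paths. Taking $\lambda=Ca^dp^{-d}$ with $C$ large gives $A_R=\emptyset$ for all $R$. Theorem 3.3(ii) then gives error at least $\kappa([L])-5\eta$. By (3), the zero predictor has error at most $\kappa([L])+\eta$. ∎

**Corollary 4.2.** Let $A$ consist of the second and fourth layers of edges. A path is determined by its first and third edges, so $A$ is $2$-blocking for $\lambda=2p^{-4}$. Also, $\pi(A)=0$ and $p^4\asymp L^2$. Apply Steps 3–5 of S.4. ∎

**Corollary 4.3.** Let $N=(d-1)p$ be the number of hidden nodes. Every location lies on a path with at most three edges and weight at least $1/(4pN)\ge1/(4L)$. Lemma 3.2 gives $A_1=[L]$ for $a=3$ and $\lambda=c/L$. Apply Theorem 3.3(i). ∎

**Corollary 4.4.** A path consists of a link and one edge from each adjacent bundle. Its weight lies between $1/(TB^2)$ and $2/(TB^2)$. Suppose that

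$$
\frac{Ca^2}{TB^2}\le\lambda\le\frac{c}{TB}.
$$

Then, for $r\le T-1$, the set $A_r$ consists of bundles $1,\dots,r+1$ and links $1,\dots,r$. This is proved by induction.

An edge of bundle $r+2$ and link $r+1$ together complete $B$ paths, so each is a witness for the other by Lemma 3.2. Every path through a later location is disjoint from $A_r$. Such a location completes at most $a^2$ paths with the help of $a-1$ others, so it does not join.

At the upper end of the range, Theorem 3.3(i) with two locations tried together gives recovery in $T-1$ rounds. At the lower end, apply Theorem 3.3(ii). For $R\le T/2$, the paths outside $A_R$ have total weight at least $1/2-1/T\ge1/4$. Lemma 3.2 gives $\mathcal E_R\ge c$, which proves the claim. ∎
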